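\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Lc}{\mathcal{L}'}
\newcommand{\rr}{\mathbb{R}}

\title{\bf A duality-free proof of feasibility and cost decrease for\\
hierarchical model predictive control with coupled\\ dynamics and constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the hierarchical model predictive control scheme of
Doan, Keviczky and De Schutter returns a strictly feasible input with decreasing
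cost after a number of iterations fixed in advance. One quadratic inequality
handles the outer loop and one handles the inner loop. No duality theorem or
external convergence result is used. The original iteration counts are recovered
when the inner loop, whose starting point was left unspecified, starts at the
Slater vector. For arbitrary starting points we prove the result with a corrected
outer count, and show by an example that a correction is necessary.
\end{abstract}

\section{Introduction}

A model predictive controller has to deliver an admissible input within each
sampling period. Dual decomposition spreads the computation over the subsystems
of a large plant, but in general it meets the coupling constraints only in the
limit. Doan, Keviczky and De Schutter \cite{DKD} overcame this by tightening the
constraints and averaging the primal iterates of an approximate subgradient
method, with parallel Jacobi sweeps as the inner solver. Their main result is that
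a prescribed finite number of iterations yields feasibility, bounded suboptimality
and a decreasing cost.

The proof in \cite{DKD} draws on strong duality, on the constraint violation
estimate of Nedi\'c and Ozdaglar \cite{NO}, which in turn rests on bounds for the
dual solutions and iterates, and on two propositions about block contractions from
\cite{BT}. Later work offers other routes to its ingredients. Necoara and Nedelcu
\cite{NN} analyze related inexact methods through the smoothness of the dual
function and an optimal multiplier. Neely \cite{Neely} treats the multipliers as
queues and uses the drift of their squared norm, again with an optimal multiplier.
Under a Slater condition the drift alone bounds the queues; see, e.g., Neely and
Yu \cite{NY}. The Jacobi iteration is a scaled projected gradient method
\cite{DMP}, so its sharp rate in function values follows from a theorem of Taylor,
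Hendrickx and Glineur \cite{THG}, proved there by combining five interpolation
inequalities.

Here the whole result is derived from first principles, with two simplifications.
For the outer loop we use the known drift method, but center the squared norm at
the tightening vector. The tightening then cancels from the quadratic term, and
the original step size is justified with no norm bound on the tightened
constraints. For the inner loop we evaluate one optimality condition at two
points, which reduces the rate of \cite{THG} to a $2\times2$ determinant. This
gives both accuracy and monotonicity, and monotonicity keeps the inner error out
of the feasibility estimate. Comparing the remaining gap with the decrease in one
sweep is a familiar device; Park \cite{Park} uses it for successive subspace
corrections.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:alg} states the
algorithm and the theorem and derives the two inequalities, and
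Section~\ref{sec:prop} completes the proof. Section~\ref{sec:orig} compares the
statement with that of \cite{DKD}, and Section~\ref{sec:concl} concludes. The
Appendix contains the counterexample, which is not needed for the proof.

\section{Problem description}\label{sec:problem}

\subsection{MPC problem}

The plant $x_{t+1}=Ax_t+Bu_t$ consists of $M$ coupled subsystems. The cost over a
horizon $N$ has stage term $x^TQx+u^TRu$ and terminal term $x^TPx$, with
$Q,R,P\succ0$. States and inputs are subject to polytopic constraints, and each
local input lies in a box. Once the predicted states are eliminated, the problem
at time $t$ reads
\begin{equation}\label{eq:mpc}
 \min_{\ub\in\Om} f(\ub,x_t)\quad\text{s.t.}\quad g(\ub,x_t)\le0 .
\end{equation}
Here $\ub=(\ub^1,\dots,\ub^M)$ is grouped by subsystem,
$\Om=\Om_1\times\dots\times\Om_M$ is a product of compact boxes, and $g$ is affine
with $m$ components. The cost $f\ge0$ is quadratic in $\ub$, with quadratic part
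$\ub^TH\ub$, where $H=[H_{ij}]$ is symmetric and positive definite. We denote by
$\ub_t$ the input sequence returned at time $t$, and by $u_t$ its first move.

We fix $t$ and suppress the dependence on $x_t$ where possible. Norms are
Euclidean, or spectral for matrices. The following assumptions are taken from
\cite{DKD}.

\begin{assumption}\label{as:slater}
A Slater vector is known, that is, $\bar\ub\in\Om$ with $g_j(\bar\ub)<0$ for all
$j$. We write $F=f(\bar\ub)$.
\end{assumption}

\begin{assumption}\label{as:norm}
A constant $L$ is known such that $\|g(\ub)\|\le L$ on $\Om$.
\end{assumption}

\begin{assumption}\label{as:weak}
The coupling is weak:
$\rho:=\max_i\sum_{j\ne i}\|H_{ij}\|/\lambda_{\min}(H_{ii})<1$.
\end{assumption}

\begin{assumption}\label{as:dec}
With $\Delta=x_{t-1}^TQx_{t-1}+u_{t-1}^TRu_{t-1}>0$, we have
$F+\Delta<f(\ub_{t-1},x_{t-1})$.
\end{assumption}

Assumption~\ref{as:dec} is used only for the cost decrease. Everywhere else, in
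particular at $t=0$, $\Delta$ may be any positive number.

\subsection{The tightened problem}

Choose $0<c<\min_j\{-g_j(\bar\ub)\}$ and put
\[
 g'=g+c\one,\qquad \gamma=\min_j\{-g'_j(\bar\ub)\}>0,\qquad L'=L+c,\qquad
 \Lc(\ub,\mu)=f(\ub)+\mu^Tg'(\ub).
\]
Let ${f'}^*$ be the minimum of $f$ over $\{\ub\in\Om: g'(\ub)\le0\}$. This set
contains $\bar\ub$, so ${f'}^*\le F$.

\section{The optimization algorithm}\label{sec:alg}

\subsection{The main algorithm}

Choose a step size $\alpha>0$ and a tolerance $\varepsilon>0$ with
\begin{equation}\label{eq:par}
 \alpha{L'}^2/2+\varepsilon\le\Delta ,
\end{equation}
for instance $\alpha=\Delta/{L'}^2$ and $\varepsilon=\Delta/2$ as in \cite{DKD}.
Fix $\phi\in(0,1)$ with $\phi\ge\rho$, and let $D$ be the largest diameter of the
boxes $\Om_i$.

\begin{algorithm}\label{alg}
\textbf{Averaged subgradient steps with inner Jacobi sweeps} \cite{DKD}.
Set $\mu^{(0)}=0$, and for $k=0,\dots,K-1$ do the following.
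\begin{enumerate}
\item Let $\Lambda$ be a Lipschitz constant of $\Lc(\cdot,\mu^{(k)})$ on $\Om$.
From a starting point in $\Om$, perform
\begin{equation}\label{eq:pbar}
 \bar p_k=\max\Big\{0,\Big\lceil\log_\phi\frac{\varepsilon}{\Lambda MD}\Big\rceil\Big\}
\end{equation}
Jacobi sweeps, and call the result $\ub^{(k)}$. In one sweep, every subsystem $i$
minimizes $\Lc(\cdot,\mu^{(k)})$ over $\ub^i\in\Om_i$, with the other blocks held
at their values before the sweep.
\item Set $\mu^{(k+1)}=\mathcal P\big(\mu^{(k)}+\alpha g'(\ub^{(k)})\big)$, where
$\mathcal P$ is the projection onto $\rr^m_+$.
\end{enumerate}
Return $\ub_t=\frac1K\sum_{k=0}^{K-1}\ub^{(k)}$.
\end{algorithm}

Define
\[
 \mathcal K(r)=\frac1{\alpha c}\Big(\frac r\gamma+\frac{\alpha{L'}^2}{2\gamma}+\alpha L'\Big).
\]
The number of outer iterations prescribed in \cite{DKD} is
$\bar k=\lceil\mathcal K(3F)\rceil$.

\begin{theorem}\label{thm}
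Let Assumptions~\ref{as:slater}--\ref{as:weak} hold. Put $\delta=0$ if every inner
loop starts at $\bar\ub$, and $\delta=\varepsilon$ if the starting points are
arbitrary. For every integer $K\ge\mathcal K(F+\delta)$, the output of
Algorithm~\ref{alg} satisfies:
\begin{enumerate}
\item[(i)] $\ub_t\in\Om$ and $g_j(\ub_t,x_t)<0$ for all $j$;
\item[(ii)] $f(\ub_t,x_t)\le{f'}^*+\alpha L^2/2+\varepsilon\le{f'}^*+\Delta$;
\item[(iii)] $f(\ub_t,x_t)<f(\ub_{t-1},x_{t-1})$, if Assumption~\ref{as:dec} holds.
\end{enumerate}
In particular, every $K\ge\bar k$ suffices for the start at $\bar\ub$, and it
suffices for all starting points when $\varepsilon\le2F$.
\end{theorem}

\subsection{Outer loop: a centered drift inequality}

Let $\nu=\alpha c\one$ and $V_k=\|\mu^{(k)}-\nu\|^2$, so that $V_0=\|\nu\|^2$.

\begin{lemma}\label{lem:drift}
For every $k$,
\begin{equation}\label{eq:drift}
 V_{k+1}\le\big\|\mu^{(k)}+\alpha g(\ub^{(k)})\big\|^2
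 \le V_k-V_0+2\alpha\,{\mu^{(k)}}^Tg'(\ub^{(k)})+\alpha^2L^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\mu^{(k+1)}=\mathcal P(\mu^{(k)}+\alpha g(\ub^{(k)})+\nu)$, and
$\mathcal P$ is nonexpansive and fixes $\nu$. This is the first inequality. For the
second, expand the square and use
$\|\mu^{(k)}\|^2=V_k-V_0+2\alpha c\,{\mu^{(k)}}^T\one$.
\end{proof}

\subsection{Inner loop: contraction of the optimality gap}

Fix $\mu$, write $\ell=\Lc(\cdot,\mu)$, and let $\ub^*$ minimize $\ell$ over $\Om$.

\begin{proposition}\label{prop:jacobi}
If one sweep takes $\ub\in\Om$ to $\ub^+$, then
$\ell(\ub^+)-\ell(\ub^*)\le\phi^2\big(\ell(\ub)-\ell(\ub^*)\big)$.
\end{proposition}

\begin{proof}
Split $H=J+E$, where $J$ is the block diagonal part. Since $\|H_{ij}\|=\|H_{ji}\|$,
every vector $y$ satisfies
\[
 |y^TEy|\le\sum_i\sum_{j\ne i}\|H_{ij}\|\,\frac{\|y^i\|^2+\|y^j\|^2}2
 =\sum_i\|y^i\|^2\sum_{j\ne i}\|H_{ij}\|\le\phi\,y^TJy .
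\]
So there is a basis in which the form $J$ is the identity and the form $E$ is
diagonal, with entries in $[-\phi,\phi]$.

Let $w=\ub-\ub^+$. The optimality conditions of the $M$ local problems add up to
$(\vb-\ub^+)^T(\nabla\ell(\ub^+)+2Ew)\ge0$ for all $\vb\in\Om$. As $\ell$ is
quadratic, this says
\[
 \ell(\vb)-\ell(\ub^+)\ge(\vb-\ub^+)^TH(\vb-\ub^+)-2(\vb-\ub^+)^TEw .
\]
Take $\vb=\ub$ with weight $\phi^2$ and $\vb=\ub^*$ with weight $1-\phi^2$. With
$z=\ub^*-\ub^+$, we get
\[
 \phi^2\ell(\ub)+(1-\phi^2)\ell(\ub^*)-\ell(\ub^+)
 \ge\phi^2w^T(J-E)w+(1-\phi^2)\big(z^T(J+E)z-2z^TEw\big).
\]
In the above basis the right side is a sum of binary quadratic forms, one for each
diagonal entry $e$ of $E$, with matrices
\[
 \begin{bmatrix}\phi^2(1-e)&-(1-\phi^2)e\\-(1-\phi^2)e&(1-\phi^2)(1+e)\end{bmatrix}.
\]
Each has positive diagonal and determinant $(1-\phi^2)(\phi^2-e^2)\ge0$. Hence the
right side is nonnegative.
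\end{proof}

\section{Properties of the algorithm}\label{sec:prop}

\subsection{Accuracy of the Jacobi sweeps}

The optimality gap at any starting point is at most $\Lambda MD$. By
Proposition~\ref{prop:jacobi} and \eqref{eq:pbar}, it ends at most
$\phi^{2\bar p_k}\Lambda MD\le\varepsilon$. The same proposition shows that a sweep
never increases the Lagrangian. For either choice of $\delta$ we therefore have
\begin{align}
 \Lc(\ub^{(k)},\mu^{(k)})&\le\min_{\vb\in\Om}\Lc(\vb,\mu^{(k)})+\varepsilon
   \le{f'}^*+\varepsilon,\label{eq:eps}\\
 \Lc(\ub^{(k)},\mu^{(k)})&\le\Lc(\bar\ub,\mu^{(k)})+\delta
   \le F+\delta-\gamma\|\mu^{(k)}\|.\label{eq:delta}
\end{align}
The last step in \eqref{eq:eps} inserts a minimizer of the tightened problem and
uses $\mu^{(k)}\ge0$. The last step in \eqref{eq:delta} uses
$\one^T\mu^{(k)}\ge\|\mu^{(k)}\|$.

\subsection{Feasible primal solution}

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
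Put $\beta=(F+\delta+\alpha L^2/2)/\gamma>0$. Since $f\ge0$, \eqref{eq:drift} and
\eqref{eq:delta} give
\[
 V_{k+1}\le V_k+2\alpha\gamma\big(\beta-\|\mu^{(k)}\|\big).
\]
Let $k<K$ be the last index with $\|\mu^{(k)}\|\le\beta$; there is one because
$\mu^{(0)}=0$. From index $k+1$ on, $V$ does not increase, so the first inequality
in \eqref{eq:drift} yields $\sqrt{V_K}\le\sqrt{V_{k+1}}\le\beta+\alpha L$.

The projection $\mathcal P$ never lowers a coordinate and $g'$ is affine, so
$\alpha Kg'(\ub_t)\le\mu^{(K)}$. Using $L<L'$, we obtain for each $j$
\[
 \alpha Kg'_j(\ub_t)\le\mu_j^{(K)}\le\alpha c+\sqrt{V_K}\le\beta+\alpha L'
 <\alpha c\,\mathcal K(F+\delta)\le\alpha cK .
\]
Thus $g_j(\ub_t)=g_j'(\ub_t)-c<0$. Finally, $\ub_t\in\Om$ by convexity.
\end{proof}

\subsection{Cost decrease and closed-loop stability}

\begin{proof}[Proof of Theorem~\ref{thm}(ii) and (iii)]
Summing \eqref{eq:drift} over $k<K$ gives
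\[
 2\alpha\sum_{k<K}{\mu^{(k)}}^Tg'(\ub^{(k)})+K\alpha^2L^2\ge V_K+(K-1)V_0\ge0 .
\]
By convexity of $f$, then by this inequality, and then by \eqref{eq:eps},
\begin{equation}\label{eq:cost}
 f(\ub_t)\le\frac1K\sum_{k<K}f(\ub^{(k)})
 \le\frac1K\sum_{k<K}\Lc(\ub^{(k)},\mu^{(k)})+\frac{\alpha L^2}2
 \le{f'}^*+\varepsilon+\frac{\alpha L^2}2 .
\end{equation}
With \eqref{eq:par} this is (ii). Under Assumption~\ref{as:dec} we have
${f'}^*+\Delta\le F+\Delta<f(\ub_{t-1},x_{t-1})$, which proves (iii).
\end{proof}

\begin{remark}
Part (iii) is the Lyapunov decrease on which \cite{DKD} bases closed-loop
stability, in the framework of \cite{Mayne}. For the start at $\bar\ub$ and
$\alpha=\Delta/{L'}^2$, using \eqref{eq:delta} in the last step of \eqref{eq:cost}
gives the stronger bound $f(\ub_t,x_t)<f(\ub_{t-1},x_{t-1})-\Delta/2$. If the
assumptions hold at every time step, the stage costs are therefore summable and
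$x_t\to0$.
\end{remark}

\begin{remark}
Half of the sweeps in \eqref{eq:pbar}, rounded up, would suffice. The value
$\delta=0$ is valid for any starting point whose Lagrangian value does not exceed
that of $\bar\ub$. Any other inner solver that achieves \eqref{eq:eps} and
\eqref{eq:delta} may be substituted, and Assumption~\ref{as:weak} is then not
needed.
\end{remark}

\section{Relation to the original statement}\label{sec:orig}

Theorem~\ref{thm} uses the tightening, step size, tolerance and inner count of
\cite{DKD}. Four points deserve comment.

\begin{enumerate}
\item \emph{The rate $\phi$.} With $s_i=\sum_{j\ne i}\|H_{ij}\|$ and an auxiliary
step $\tau>0$, the value used in \cite{DKD} is
$\phi=\max_i(\|I-2\tau H_{ii}\|+2\tau s_i)$. It is admissible here. Indeed, put
$b=2\tau\lambda_{\min}(H_{ii})$ and $\rho_i=s_i/\lambda_{\min}(H_{ii})<1$. Then
$\phi\ge|1-b|+b\rho_i\ge\rho_i(|1-b|+b)\ge\rho_i$ for every $i$.

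\item \emph{The average.} The algorithm in \cite{DKD} is printed with $\bar k+1$
iterates divided by $\bar k$, whereas the appendix there takes a true average. We
use the true average, and cover both $K=\bar k$ and $K=\bar k+1$.

\item \emph{The constant $L'$.} In \cite{DKD}, $L'=L+c$ serves as a bound on
$\|g'\|$, although the triangle inequality gives only $L+\sqrt m\,c$.
Lemma~\ref{lem:drift} involves $\|g\|$ alone, so the printed value of $L'$ can be
kept.

\item \emph{The inner error.} The violation estimate quoted from \cite{NO} concerns
exact minimizers of the Lagrangian, while \cite{DKD} applies it to approximate
ones. Theorem~\ref{thm} shows that the resulting count $\bar k$ is nevertheless
correct for the start at $\bar\ub$, and for every start if $\varepsilon\le2F$. In
the remaining case, arbitrary starts with $\varepsilon>2F$, the count $\bar k$ can
give an infeasible input (Proposition~\ref{prop:ex}), and
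$\lceil\mathcal K(F+\varepsilon)\rceil$ is a valid replacement.
\end{enumerate}

\section{Conclusions}\label{sec:concl}

The feasibility, suboptimality and cost decrease guarantees of the hierarchical
scheme follow from a centered drift inequality and a one-sweep estimate for the
Jacobi method. The proof also settles the role of the inner starting point. When
the sweeps start at the Slater vector, $\lceil\mathcal K(F)\rceil\le\bar k$ outer
iterations are enough, and for other starts it suffices to replace $F$ by
$F+\varepsilon$.

\begin{thebibliography}{10}

\bibitem{DKD} M.~D. Doan, T.~Keviczky, and B.~De~Schutter, ``A distributed
optimization-based approach for hierarchical model predictive control of
large-scale systems with coupled dynamics and constraints,'' extended version of a
CDC-ECC 2011 paper, arXiv:1109.1214, 2011.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, ``Approximate primal solutions and rate
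analysis for dual subgradient methods,'' \emph{SIAM J. Optim.}, vol.~19,
pp.~1757--1780, 2009.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed
Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{NN} I.~Necoara and V.~Nedelcu, ``Rate analysis of inexact dual first order
methods: Application to distributed MPC for network systems,'' arXiv:1302.3129,
2013.

\bibitem{Neely} M.~J. Neely, ``A simple convergence time analysis of
drift-plus-penalty for stochastic optimization and convex programs,''
arXiv:1412.0791, 2014.

\bibitem{NY} M.~J. Neely and H.~Yu, ``Online convex optimization with time-varying
constraints,'' arXiv:1702.04783, 2017.

\bibitem{DMP} L.~Deori, K.~Margellos, and M.~Prandini, ``Regularized Jacobi
iteration for decentralized convex optimization with separable constraints,''
arXiv:1604.07814, 2016.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Exact worst-case
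convergence rates of the proximal gradient method for composite convex
minimization,'' \emph{J. Optim. Theory Appl.}, vol.~178, pp.~455--476, 2018.

\bibitem{Park} J.~Park, ``A sharp convergence estimate for successive subspace
correction methods for composite quadratic optimization,'' arXiv:2612.49630.

\bibitem{Mayne} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert,
``Constrained model predictive control: Stability and optimality,''
\emph{Automatica}, vol.~36, pp.~789--814, 2000.

\end{thebibliography}

\section{Appendix}

\subsection{Failure of the original count for arbitrary starting points}

\begin{proposition}\label{prop:ex}
There are an MPC problem satisfying Assumptions~\ref{as:slater}--\ref{as:dec} and
inner starting points in $\Om$ for which Algorithm~\ref{alg}, with the parameters
of \cite{DKD} and $K\in\{\bar k,\bar k+1\}$, returns an infeasible input.
\end{proposition}

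\begin{proof}
\emph{The problem.} Let
\[
 \eta=10^{-4},\quad\gamma=\eta^2,\quad\rho=1-\gamma,\quad\kappa=1-4\gamma,\quad
 c=\frac{\gamma\eta}{1+\eta/2}.
\]
Take $M=2$ and $N=1$, with inputs $\ub^i=(a_i,y_i,z_i)\in[-1,1]\times[0,1]^2$, and
let $H_{11}=H_{22}=I$ and $H_{12}=H_{21}=-\rho I$. The vector $\ub^\circ$ given by
$a=z=0$, $y=\one$ satisfies $H\ub^\circ=\gamma\ub^\circ$ and $\|\ub^\circ\|^2=2$.
Set
\[
 P=I,\quad Q=\gamma I,\quad R=\tfrac\gamma2I,\quad A=-\sqrt{2\gamma}\,I,\quad
 B=(H-R)^{1/2},\quad x_{t-1}=-\ub^\circ/\sqrt{2\gamma},\quad u_{t-1}=0.
\]
Then $x_t=\ub^\circ$, $\Delta=1$ and $f(\ub_{t-1},x_{t-1})=3$. With
$q(v)=v_1^2+v_2^2-2\rho v_1v_2$, the cost at time $t$ is
\[
 f=q(a)+q(y-\one)+q(z)+4\gamma .
\]
Write $s=(a_1-a_2)/2$, $\bar y=(y_1+y_2)/2$ and $\bar z=(z_1+z_2)/2$, and impose the
coupled input constraints $g=g'-c\one\le0$, where
\[
 g_1'=\gamma\big(2(1-\eta)\bar z+s/25-1\big),\qquad g_2'=\kappa(\bar y-\bar z)-\gamma .
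\]
The Slater vector $\bar\ub=0$ has margin $\gamma$ and cost $F=6\gamma$. On $\Om$ we
have $|g_1|\le2\gamma$ and $|g_2|\le1-2\gamma$, so $L=1-c$ is admissible. Thus all
four assumptions hold, and
\[
 L'=\alpha=1,\qquad\varepsilon=\tfrac12,\qquad D=\sqrt6,\qquad
 \bar k=\big\lceil\big(\tfrac1{2\gamma}+19\big)/c\big\rceil .
\]
We take $\phi=\rho$, which is the value in \cite{DKD} for $\tau=1/2$. Large boxes
may be added as state, terminal and input constraints, with their rows scaled to
take values in $[-3\gamma,-2\gamma]$ on $\Om$. Their multipliers stay zero, the same
$L$ is admissible, and the terminal box is invariant under zero feedback.

\emph{The inner loop.} Put $\theta=\gamma\mu_1$, and suppose that
\begin{equation}\label{eq:inv}
 0\le\theta\le\tfrac12+0.3\eta,\qquad\mu_2\in\{0,\kappa-\gamma\}.
\end{equation}
On $\Om$ we have $\|\nabla f\|\le\sqrt{48}$ and $\|\nabla(\mu^Tg')\|\le2$, so we may
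take $\Lambda=10$. Then $\rho^{\bar p_k}\ge\rho/(40\sqrt6)>0.01$, and the same lower
bound holds for any smaller Lipschitz constant.

The Lagrangian separates in $a$, $y$ and $z$. If $\mu_2=0$, it is minimized at
$(y,z)=(\one,0)$. If $\mu_2=\kappa-\gamma$, it is minimized at $(y,z)=(0,\one)$,
because $\kappa\mu_2\ge1-9\gamma$ and the partial derivatives in $y_i$ and $z_i$ at
that point are
\[
 -2\gamma+\kappa\mu_2/2>0\qquad\text{and}\qquad
 2\gamma+(1-\eta)\theta-\kappa\mu_2/2\le6.5\gamma-0.2\eta<0 .
\]
Start $(y,z)$ at this minimizer, where it remains.

On points $a=(s,-s)$, and as long as the box is inactive, a sweep acts by
$s\mapsto-\rho s-\theta/100$. The fixed point satisfies $|s^*|<0.003$. Start at
$s=s^*+(-\rho)^{-\bar p_k}(0.005-s^*)$. All iterates then have $|s|<0.81$, and the
last one has $s=0.005$, so that $s/25=2\eta$. Consequently
\[
 g'(\ub^{(k)})=
 \begin{cases}
  \big(\gamma(2\eta-1),\ \kappa-\gamma\big)&\text{if }\mu_2^{(k)}=0,\\
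  \big(\gamma,\ -\kappa-\gamma\big)&\text{if }\mu_2^{(k)}=\kappa-\gamma .
 \end{cases}
\]

\emph{The outer loop.} As long as \eqref{eq:inv} holds, the two cases alternate,
beginning with the first, and $\mu_1^{(k)}\le\gamma+k\gamma\eta$. For $k\le\bar k$
this gives
\[
 \gamma\mu_1^{(k)}\le\gamma^2+\gamma\bar kc\,(1+\eta/2)
 \le\gamma^2+(\tfrac12+20\gamma)(1+\eta/2)\le\tfrac12+0.3\eta .
\]
By induction, \eqref{eq:inv} holds for all $k\le\bar k$. Hence, for
$K\in\{\bar k,\bar k+1\}$, we have $\sum_{k<K}g_1'(\ub^{(k)})\ge K\gamma\eta-\gamma$.
Since $K\ge1/(2\gamma c)$,
\[
 g_1(\ub_t)\ge\gamma\eta-c-\gamma/K\ge c\,(\eta/2-2\gamma^2)>0 .\qedhere
\]
\end{proof}

\end{document}
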